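# Multi-Cluster Aggregative Games: A Trichotomy for Nash Equilibrium Seeking and Its Consequences for Energy Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the complexity of Nash equilibrium seeking in multi-cluster aggregative games whose clusters interact through a fixed tariff over $T$ periods. The tariff is any twice continuously differentiable function of the cluster aggregates that is convex in each cluster's own aggregate. The agents have arbitrary smooth, $\alpha$-strongly convex private costs. Each tariff determines two explicit thresholds $\alpha_2\le\alpha_1$. Above $\alpha_1$, a hierarchical gradient algorithm converges linearly. Between the thresholds, an $\varepsilon$-equilibrium takes $\Theta(1/\varepsilon)$ gradient evaluations per agent, and the same algorithm is optimal. Below $\alpha_2$, it takes $2^{\Theta(T)}$ evaluations, even at constant accuracy. The lower bounds hold for all randomized algorithms, including centralized ones. Weighted monotonicity is therefore the exact boundary of linear convergence, and the only tractable structure beyond it is a two-team potential with one monotone team. We compute the thresholds for an Energy Internet tariff, where connecting more regions changes linear convergence directly into intractability.

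## I. Introduction

Large networked systems often consist of groups whose members cooperate while the groups compete. Algorithms that steer such systems to a Nash equilibrium come with structural hypotheses, usually strong monotonicity. When the hypothesis fails, a designer needs to know whether to change the algorithm or the rules of interaction. This paper answers that question for games coupled through prices.

### A. Multi-Cluster Games and Aggregative Games

In multi-cluster games the players are coalitions of agents [2]. In aggregative games the players interact through an average [3]. Models with both features were studied by Kebriaei et al. [4] and by Chen and Yi [1], whose work is our starting point. In [1], coordinators exchange only aggregate quantities, and linear convergence is proved under strong monotonicity. Zhu et al. [5] recently obtained an $O(1/k)$ rate under a restricted Bregman form of that assumption.

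The classical sufficient conditions are weighted monotonicity [6] and the existence of a potential [7]. A team playing against one adversary is also tractable [8], as is nonconvex-concave min-max optimization [9].

### B. Motivations

These results do not say which conditions are necessary. Existing hardness results treat unrestricted problems or particular families.

- General fixed points require exponentially many queries [10]–[12].
- Min-max optimization with product constraints is PPAD-hard [13], and requires $2^{d^{\Omega(1)}}$ queries at inverse-polynomial accuracy [14].
- In exchange markets, any non-monotone family of utilities becomes PPAD-hard when linear utilities are added [15]. We share with that work the idea of using a failure of monotonicity as a gadget.
- Closest to our setting, Hajiaghayi and Mahdavi [16] separate polynomial from PPAD-hard cases of network Cournot competition with common polynomial demands and quadratic costs.

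We seek an unconditional classification of all smooth tariffs, including nonlinear and cluster-specific ones.

### C. The Energy Internet

In the application of [1], regions are clusters and energy hubs are agents. The tariff is fixed in advance, while hubs with private costs join later. A "plug and play" guarantee must therefore cover every admissible population of hubs. Storage couples a hub's decisions over time, so we allow several periods.

### D. Contributions

1. We associate two numbers $\alpha_2\le\alpha_1$ with each tariff and prove the following trichotomy (Theorem 1).

| Convexity of private costs | Gradient evaluations per agent |
|---|---|
| $\alpha>\alpha_1$ | $O(\log(1/\varepsilon))$ |
| $\alpha_2<\alpha<\alpha_1$ | $\Theta(1/\varepsilon)$ |
| $\alpha<\alpha_2$ | $2^{\Theta(T)}$ at constant $\varepsilon$ |

2. One algorithm attains the first two rates, with constants independent of the populations and the horizon. The middle regime contains games that are neither weighted monotone nor weighted potential games.
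3. We compute the thresholds for a family of tariffs from [1], and show that adding regions can make the problem intractable.

Section II formulates the game and Section III gives the algorithm. Section IV contains the proofs, Section V the application, and Section VI the conclusion.

### E. Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\Pi_Z$ and $N_Z$ for the projection onto and the normal cone of a convex set $Z$. The *residual* of a map $F$ at $z\in Z$ is $\operatorname{dist}(0,F(z)+N_Z(z))$. Balls are centered at the origin.

A matrix $B\in\mathbb R^{I\times I}$ acts on $(\mathbb R^d)^I$ as $B\otimes I_d$. It is a *P-matrix* if all its principal minors are positive. With the empty minor equal to one,

$$\det(B+\operatorname{diag}h)=\sum_{J\subseteq I}\det B_{JJ}\prod_{a\notin J}h_a.\tag{1}$$

We fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Positive constants $c,C$ may change between occurrences. They never depend on the populations, the horizon or the accuracy.

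## II. Game Formulation

### A. Multi-Cluster Aggregative Games

Cluster $j\in\mathcal V=\{1,\dots,m\}$ has $n_j$ agents. There are $p$ commodities and $T$ periods. Agent $i$ of cluster $j$ chooses $x_i^j\in X_i^j\subseteq\Omega_j^T$, where $\Omega_j\subset\mathbb R^p$.

The aggregate of cluster $j$ is $v^j=n_j^{-1}\sum_i x_i^j$. The vector $v_t\in\Omega=\prod_j\Omega_j$ collects all aggregates in period $t$. Cluster $j$ minimizes its cost per agent,

$$\theta^j(x)=\frac1{n_j}\sum_{i=1}^{n_j}c_i^j(x_i^j)+\sum_{t=1}^T g^j(v_t).\tag{2}$$

We call $g=(g^1,\dots,g^m)$ the *tariff*.

**Assumption 1.** Each $\Omega_j$ is compact and convex with nonempty interior. Each $g^j$ is $C^2$ near $\Omega$ and convex in $v^j$ on $\Omega$.

**Assumption 2.** Each $X_i^j$ is nonempty, compact and convex, with diameter at most one. Each $c_i^j:\mathbb R^{pT}\to\mathbb R$ is $\alpha$-strongly convex, with $\alpha>0$, and has an $L$-Lipschitz gradient.

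Both assumptions hold throughout, so a Nash equilibrium exists [6]. A point of $X=\prod X_i^j$ is an *$\varepsilon$-equilibrium* if no cluster can lower (2) by more than $\varepsilon$ by changing its own decisions.

### B. Example of the Energy Internet

In [1] the commodities are electricity, heat and gas. A hub earns revenue at the price of its region, which gives

$$g^j(v)=-\Big(d^j-C^j\big(v^j+a^j\textstyle\sum_{l\ne j}v^l\big)\Big)^{\!\top}v^j.\tag{3}$$

Here $C^j$ is a positive diagonal matrix and $a^j\in[0,1]$ is an impact factor.

### C. Basic Analysis

Put $\Phi^j=\nabla_{v^j}g^j$. Let $A(v)$ be the Jacobian of $\Phi$, with $p\times p$ blocks $A_{jl}(v)$, and let $A^\xi=A+\xi I$.

On $X$ we use the norm $\|x\|^2=\sum_jn_j^{-1}\sum_i|x_i^j|^2$. In this norm the pseudo-gradient is

$$\Theta_i^j(x)=\nabla c_i^j(x_i^j)+(\Phi^j(v_t))_{t=1}^T,$$

and it is Lipschitz with constant $\ell=L+\max_\Omega\|A\|$.

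**Lemma 1.** If $\Theta$ has residual $\eta$ at $x$, then $x$ is an $\eta^2/(2\alpha)$-equilibrium. If $x$ is an $\varepsilon$-equilibrium, then $\Theta$ has residual at most $\sqrt{8m\ell\varepsilon}$ at $x^+=\Pi_X(x-\Theta(x)/\ell)$.

*Proof:* The first claim follows from the $\alpha$-strong convexity of $\theta^j$ in $x^j$. For the second, a unilateral move to $x^{+j}$ gains at least $\frac\ell2\|x^{+j}-x^j\|^2$. Hence $\|x^+-x\|^2\le2m\varepsilon/\ell$. Finally, $\Theta(x^+)-\Theta(x)-\ell(x^+-x)$ belongs to $\Theta(x^+)+N_X(x^+)$. ∎

We now define the thresholds. For $\mathcal J\subseteq\mathcal V$, nonnegative weights $(w_j)_{j\in\mathcal J}$ *certify* $(\mathcal J,\xi)$ if

$$\sum_{j,l\in\mathcal J}w_j\,u_j^\top A^\xi_{jl}(v)\,u_l\ge0\quad\text{for all }v\in\Omega\text{ and }u_j\in\mathbb R^p.\tag{4}$$

Let $\tau(\mathcal J)$ be the infimum of the $\xi$ that are certified by strictly positive weights, and let $\tau(\emptyset)=-\infty$. Thus $\tau(\mathcal J)$ is the amount of private convexity needed to make the clusters in $\mathcal J$ weighted monotone. It is nondecreasing in $\mathcal J$.

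Draw an arc $l\to j$ if $l\ne j$ and $A_{jl}\not\equiv0$ on $\Omega$. A *component* is a strongly connected component of this digraph. A component $\mathcal K$ is *reciprocal* if there are nonzero numbers $\sigma_j$ such that

$$\sigma_jA_{jl}(v)=\sigma_lA_{lj}(v)^\top\quad\text{for all }j,l\in\mathcal K\text{ and }v\in\Omega.\tag{5}$$

By connectivity, $\sigma$ is unique up to a common factor. Its signs split $\mathcal K$ into two *teams* $\mathcal K_+$ and $\mathcal K_-$. One team is empty exactly in the weighted potential case. Define

$$\tau^*(\mathcal K)=\begin{cases}\min\{\tau(\mathcal K_+),\tau(\mathcal K_-)\}&\text{if }\mathcal K\text{ is reciprocal},\\ \tau(\mathcal K)&\text{otherwise},\end{cases}$$

$$\alpha_1=\tau(\mathcal V),\qquad\alpha_2=\max_{\mathcal K}\tau^*(\mathcal K)\le\alpha_1.\tag{6}$$

### D. Communication Topology and Complexity

As in [1], each coordinator gathers the decisions of its agents, broadcasts to them, and communicates with other coordinators over a connected undirected graph.

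The lower bounds allow much more. An algorithm may be centralized and randomized, may compute without limit, and knows everything except the functions $c_i^j$. A query returns the value and gradient of one $c_i^j$ at one point.

For fixed $g,\alpha,L$, let $Q(\varepsilon,T)$ be the least number of queries per agent with which an algorithm finds an $\varepsilon$-equilibrium, with probability at least $1/2$, in every game of horizon at most $T$. Put $Q(\varepsilon)=\sup_TQ(\varepsilon,T)$.

## III. Algorithm Design

Order the components so that all arcs between them point forward.

> **Algorithm 1.** Start at any $x\in X$. For each component $\mathcal K$ in order, repeat:
>
> 1. The coordinators gather their aggregates and flood them through their graph.
> 2. Each coordinator $j\in\mathcal K$ broadcasts $(\Phi^j(v_t))_t$.
> 3. Each agent of a cluster $j\in\mathcal K$ sets $x_i^j\leftarrow\Pi_{X_i^j}(x_i^j-\gamma_j\Theta_i^j(x))$.
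>
> Move to the next component after a step whose squared norm is at most $c\varepsilon$.

If $\alpha>\tau(\mathcal K)$, all clusters of $\mathcal K$ use the same small step size. Otherwise, when $\alpha>\tau^*(\mathcal K)$, name the teams so that $\alpha>\tau(\mathcal K_-)$. Team $\mathcal K_-$ then uses a small step size, and team $\mathcal K_+$ a much smaller one.

All step sizes depend only on $g,\alpha,L$. One iteration, including the stopping test, takes $O(m)$ communication rounds.

## IV. Main Results

We first show which linear systems a tariff can simulate. We then analyze Algorithm 1, prove the lower bounds, and collect the results in Theorem 1.

### A. Preliminary Results

We borrow the language of electrical circuits. Let $I$ be a finite set of *ports*, each with an owner $o(a)\in\mathcal V$. A matrix $B\in\mathbb R^{I\times I}$ is *elementary* if

$$B_{ab}=\sum_{s=1}^k u_{sa}^\top A^\alpha_{o(a)o(b)}(v_s)\,u_{sb}+H_{ab},\tag{7}$$

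where $v_s\in\operatorname{int}\Omega$, $u_{sa}\in\mathbb R^p$, and $H$ is symmetric positive definite with $H_{ab}=0$ whenever $o(a)\ne o(b)$.

A matrix $S$ on a set $E$ of ports is *realizable* if

$$S=B_{EE}-B_{ER}B_{RR}^{-1}B_{RE}$$

for an elementary $B$ on $E\sqcup R$ whose block $B_{RR}$ is a P-matrix. The set $R$ of *internal* ports may be empty.

The following operations preserve realizability.

- **(R1)** Adding a symmetric positive semidefinite matrix supported on the ports of one owner. This only changes $H$.
- **(R2)** Multiplying the row and the column of a port by the same nonzero number.
- **(R3)** Adding two realizable matrices, each extended by zeros to the union of their port sets. Keep their internal ports disjoint, so that the new internal block is block diagonal.

**Lemma 2.** Let $S$ be realizable on $E$, and let $r>0$. There are $\delta,C,L_0>0$ and, for each $\eta\in(0,1)$, an integer $N(\eta)$ with the following property.

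Let $L\ge L_0$ and $d\geq1$. Let $Z=\prod_{a\in E}Z_a$, where the $Z_a\subset\mathbb R^d$ are known nonempty compact convex subsets of the ball of radius $r$. Let $\psi$ have a $\delta$-Lipschitz gradient and depend only on the ports of one given owner. Then $Q(\eta^2/C,N(\eta)d)+1$ queries to $(\psi,\nabla\psi)$ suffice to find, with probability at least $1/2$, a point of $Z$ at which $Sz+\nabla\psi(z)$ has residual at most $\eta$.

*Proof:* Take $B$ as in (7). For each port $a$, append a term in which only $u_{sa}$ is nonzero, and subtract its contribution from $H_{aa}$. If these vectors are small, $H$ stays positive definite. The vectors $(u_{sa})_s$ are now linearly independent. For $a\in R$, let $Z_a$ be a ball of radius $r_1$, to be fixed below.

We build a game with one agent per cluster. Its periods are the triples $(s,h,\nu)$ with $s\le k$, $h\le d$ and $\nu\le N$. Define

$$\bar x_{(s,h,\nu)}=v_s,\qquad(Uz)^j_{(s,h,\nu)}=N^{-1/2}\sum_{o(a)=j}u_{sa}z_{a,h}.$$

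The map $U$ is injective and acts cluster by cluster. Its extreme singular values do not depend on $d$ or $N$.

Put $X=\bar x+\lambda U\prod_{a\in E\cup R}Z_a$, with a constant $\lambda>0$ that makes the diameter at most one. The displacement in each period is $O(N^{-1/2})$, so $X\subseteq\Omega^T$ for large $N$.

Let $z=\lambda^{-1}U^\dagger(x-\bar x)$, where $U^\dagger$ is the pseudoinverse. Give cluster $j$ the cost

$$c^j(x^j)=\frac\alpha2|x^j-\bar x^j|^2-\sum_t\langle\Phi^j(\bar x_t),x^j_t\rangle+\lambda^2\Big[\frac12\sum_{o(a)=o(b)=j}H_{ab}\langle z_a,z_b\rangle+\psi_j(z)\Big],$$

where $\psi_j=\psi$ for the given owner and $\psi_j=0$ otherwise. For $\delta=\lambda_{\min}(H)$ the bracket is convex. Assumption 2 therefore holds with $L_0=\alpha+\|U^\dagger\|^2(\|H\|+\delta)$. Only one cost is unknown, and each query to it needs one query to $\psi$.

Linearizing $\Phi$ in each period gives, on the feasible set,

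$$\big|\lambda^{-1}U^\top\Theta(\bar x+\lambda Uz)-Bz-\nabla\psi(z)\big|\le C\omega_N.$$

Here $\omega_N\to0$ is the modulus of continuity of $A$ at distance $O(N^{-1/2})$. Also, $U^\top$ maps normal vectors of $X$ to normal vectors of $\prod Z_a$. By Lemma 1, an $\varepsilon$-equilibrium and one more query give a point $z$ with

$$Bz+\nabla\psi(z)+\mathbf n=e,\qquad \mathbf n_a\in N_{Z_a}(z_a),\qquad|e|\le C(\sqrt\varepsilon+\omega_N).$$

For internal ports, $\mathbf n_a=t_az_a$ with $t_a\ge0$. Thus

$$(B_{RR}+\operatorname{diag}t)z_R=e_R-B_{RE}z_E.$$

By (1), the determinant of the matrix on the left is at least $c\prod(1+t_a)$. Each cofactor is at most $C\prod(1+t_a)$ in absolute value. Its inverse is therefore bounded uniformly in $t$.

When $|e|\le1$, this bounds $|z_R|$ in terms of $B$ and $r$ alone. Choose $r_1$ above that bound. Then $t=0$, and eliminating $z_R$ gives

$$Sz_E+\nabla\psi(z_E)+\mathbf n_E=e_E-B_{ER}B_{RR}^{-1}e_R.$$

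It remains to take $\varepsilon$ to be a small multiple of $\eta^2$, to take $N$ large, and to set $N(\eta)=kN$. ∎

Call a cluster *free* if every $1\times1$ matrix, including the negative ones, is realizable on a port that it owns. By (R3) and (R1), we may add to a realizable matrix any symmetric matrix supported on the ports of a free cluster.

**Lemma 3.** If $\alpha<\tau(\mathcal J)$, then $\mathcal J$ contains a free cluster.

*Proof:* We first find a nonempty $\mathcal J'\subseteq\mathcal J$ such that no nonzero $w\ge0$ certifies $(\mathcal J',\alpha)$. Suppose there is none. We show by induction on $|\mathcal J|$ that $\tau(\mathcal J)\le\alpha$, which is a contradiction.

Let a nonzero $w$ certify $(\mathcal J,\alpha)$, with support $\mathcal J_1$. We may assume that $\mathcal J_0=\mathcal J\setminus\mathcal J_1$ is nonempty. The form (4) is nonnegative and affine in $u_{\mathcal J_0}$, so $A_{jl}\equiv0$ for $j\in\mathcal J_1$ and $l\in\mathcal J_0$. Given $\xi>\alpha$, induction supplies positive weights $w'$ that certify $(\mathcal J_0,(\alpha+\xi)/2)$. With weights $(w,tw')$, the form (4) at level $\xi$ is at least

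$$c|u_{\mathcal J_1}|^2+tc|u_{\mathcal J_0}|^2-tC|u_{\mathcal J_0}||u_{\mathcal J_1}|.$$

This is nonnegative for small $t>0$, which completes the induction.

Next we use a separation argument, as in the theory of diagonal stability [17]. The finite sums of the vectors

$$\Big(\sum_{l\in\mathcal J'}u_j^\top A^\alpha_{jl}(v)u_l\Big)_{j\in\mathcal J'},\qquad v\in\operatorname{int}\Omega,$$

form a convex cone. If it missed the open negative orthant, a separating hyperplane would give a nonzero certificate. So it meets that orthant. Adding a small diagonal $H$, we obtain an elementary matrix $B$, with one port for each cluster of $\mathcal J'$, such that every entry of $B\mathbf 1$ is negative.

With $h=-B\mathbf 1>0$, the matrix $B+\operatorname{diag}h$ is singular. By (1), $B$ has a negative principal minor. Let $t>0$ be the largest number at which some principal minor of $B+tI$ vanishes. All principal minors are nonnegative at this $t$.

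Choose a minimal set $J$ whose minor vanishes, and choose $j\in J$. The block of $B+tI$ on $J\setminus\{j\}$ is a P-matrix, and its Schur complement in $(B+tI)_{JJ}$ is zero. Omitting the summand $t$ from the $(j,j)$ entry shows that $(-t)$ is realizable. By (R2) and (R1), cluster $j$ is free. ∎

**Lemma 4.** If $\alpha<\alpha_2$, then for some $\vartheta>0$ the matrix

$$\begin{pmatrix}1&-1\\ \vartheta&-\vartheta\end{pmatrix}$$

is realizable on two ports whose owners are free. The owners may coincide.

*Proof:* Choose a component with $\alpha<\tau^*(\mathcal K)$. For $j\ne l$, let $V_{jl}\subseteq\mathbb R^2$ be the span of the pairs

$$\big(u^\top A_{jl}(v)u',\ u'^\top A_{lj}(v)u\big),\qquad v\in\operatorname{int}\Omega.$$

A *labelled walk* is a sequence $j_0,\dots,j_k$ in $\mathcal K$, with consecutive terms distinct, and with labels $(\beta_i,\beta_i')\in V_{j_ij_{i-1}}$. Its *products* are $\beta=\prod\beta_i$ and $\beta'=\prod\beta_i'$. By strong connectivity, any two clusters are joined by a labelled walk with $\beta\ne0$.

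Scalars can be absorbed into $u$, so each label is a finite sum of generating pairs. Hence there is an elementary tridiagonal matrix on ports $0,\dots,k$, owned by $j_0,\dots,j_k$, with $B_{i,i-1}=\beta_i$ and $B_{i-1,i}=\beta_i'$. Increase its diagonal until the block on $R=\{1,\dots,k-1\}$ is a P-matrix. The resulting realizable matrix on $\{0,k\}$ has

$$(S_{k0},S_{0k})=\frac{(-1)^{k-1}}{\det B_{RR}}(\beta,\beta').$$

We claim that the off-diagonal entries can be given opposite signs, with both owners free.

*Suppose $\mathcal K$ is reciprocal.* By Lemma 3, each team contains a free cluster. Join these two clusters by a walk with $\beta\ne0$. Equation (5) gives $\sigma_{j_i}\beta_i=\sigma_{j_{i-1}}\beta_i'$. Therefore $\beta'/\beta=\sigma_{j_k}/\sigma_{j_0}<0$.

*Suppose $\mathcal K$ is not reciprocal.* By Lemma 3, it contains a free cluster $j_0$. Assume that $\beta=\beta'$ for every closed labelled walk at $j_0$. For each $j$, fix a walk from $j_0$ to $j$ and a walk back, with products $(P_j,P_j')$ and $(R_j,R_j')$ and with $P_jR_j\ne0$. Then $P_jR_j=P_j'R_j'$.

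For any $(b,b')\in V_{jl}$ we also have $P_lbR_j=P_l'b'R_j'$. Dividing these identities gives $\sigma_jb=\sigma_lb'$, where $\sigma_j=P_j'/P_j\neq0$. Since $A_{jj}$ is symmetric, (5) follows, a contradiction.

So some closed walk has $\beta\ne\beta'$. Both of its end ports belong to the free cluster $j_0$, so we may subtract the symmetric part of $S$. This proves the claim.

Finally, use (R2) to make the upper right entry $-1$, and use freeness to set the diagonal. ∎

### B. Convergence Analysis

**Proposition 1.** If $\alpha>\alpha_2$, Algorithm 1 returns an $\varepsilon$-equilibrium within $O(1/\varepsilon)$ iterations. If $\alpha>\alpha_1$, it needs $O(\log(1/\varepsilon))$ iterations.

*Proof:* As in Lemma 1, the residual on the active component after a step is at most a constant times the length of the step. Later components do not affect this residual. So the output is an $\varepsilon$-equilibrium if the stopping constant is small. It remains to count the steps on one component $\mathcal K$, with all other decisions frozen.

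Let $\|\cdot\|_w$ be the norm in which cluster $j$ has the additional weight $w_j>0$. Such weights do not change the projections.

*Case 1: $\alpha>\tau(\mathcal K)$.* Choose $\xi\in(0,\alpha)$ and positive weights $w$ that certify $(\mathcal K,\xi)$. Integrating (4) and using Jensen's inequality gives

$$\begin{aligned}\langle\Theta(x)-\Theta(x'),x-x'\rangle_w&\ge\alpha\|x-x'\|_w^2-\xi\sum_jw_j|v^j-v'^j|^2\\&\ge(\alpha-\xi)\|x-x'\|_w^2.\end{aligned}\tag{8}$$

A small projected step is therefore a contraction, and $O(\log(1/\varepsilon))$ steps suffice. If $\alpha>\alpha_1$, every component falls under this case.

*Case 2: $\mathcal K$ is reciprocal and $\alpha>\tau(\mathcal K_-)$.* By (5) and the convexity of $\Omega$, the field $(\sigma_j\Phi^j)_{j\in\mathcal K}$ in period $t$ is the gradient of a function $P_t$. Put

$$\Psi=\sum_{j\in\mathcal K}\frac{\sigma_j}{n_j}\sum_ic_i^j(x_i^j)+\sum_tP_t(v_t).$$

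Use the weights $|\sigma_j|$, and write $x$ and $y$ for the decisions of $\mathcal K_+$ and $\mathcal K_-$. Then $\Theta=(\nabla_x\Psi,-\nabla_y\Psi)$.

The block of $A(v)$ on $\mathcal K_-$ is self-adjoint for these weights. Testing (4) on an eigenvector shows that its eigenvalues are at least $-\tau(\mathcal K_-)$. So $|\sigma|$ certifies $(\mathcal K_-,\xi)$ for some $\xi\in(0,\alpha)$. By (8), $\Psi$ is strongly concave in $y$.

The rest is the two-timescale argument of [9]. The maximizer $y^*(x)$ is Lipschitz, and $h(x)=\max_y\Psi(x,y)$ has the Lipschitz gradient $\nabla_x\Psi(x,y^*(x))$. For a small step size, the update of $y$ contracts toward $y^*(x)$ by a factor $\rho<1$.

Let $\gamma$ be the step size of $\mathcal K_+$. Put $e_k=\|y_k-y^*(x_k)\|$ and $s_k=\|x_{k+1}-x_k\|$. Then

$$e_{k+1}^2\le\rho e_k^2+Cs_k^2,\qquad h(x_{k+1})\le h(x_k)-(\gamma^{-1}-C)s_k^2+Ce_ks_k.$$

For small $\gamma$, the quantity $h(x_k)+e_k^2$ thus falls by at least $c(s_k^2+e_k^2)$ in each step.

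All distances are $O(1)$. Smoothness and the projection inequality give, for every feasible $x$,

$$h(x_1)-h(x)\le\langle\nabla_x\Psi(x_0,y_0),x_1-x\rangle+C\le C(1+\gamma^{-1}).$$

Hence $\sum_k(s_k^2+e_k^2)=O(1)$. Since $\|y_{k+1}-y_k\|\le2e_k$, the stopping test succeeds within $O(1/\varepsilon)$ steps. ∎

### C. Lower Bounds and the Trichotomy

For the middle regime we use the construction of Carmon, Duchi, Hinder and Sidford.

**Lemma 5** ([18], Lemmas 3, 5 and 6). There is an absolute constant $\ell_0$ with the following property. For every $k\ge1$ there is a random function $f$ on $\mathbb R^d$, with $d=O(k^2\log2k)$, whose gradient is $\ell_0$-Lipschitz and satisfies $|\nabla f(x)-x/5|\le23\sqrt k$ everywhere. For any randomized algorithm, with probability at least $3/4$, the first $k$ query points all have $|\nabla f|>1/2$.

**Proposition 2.** If $\alpha<\alpha_1$ and $L$ is large enough, then $Q(\varepsilon)=\Omega(1/\varepsilon)$.

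*Proof:* By Lemma 3, $S=(0)$ is realizable. Apply Lemma 2 on the unit ball with

$$R=230\sqrt k,\qquad\psi(z)=\frac{\delta f(Rz)}{\ell_0R^2},\qquad\eta=\frac{\delta}{2\ell_0R}.$$

We obtain a point $z$ at which $\nabla f(Rz)$ has residual at most $1/2$. On the unit sphere, $\langle\nabla f(Rz),z\rangle\ge23\sqrt k$. So $z$ is interior, and $|\nabla f(Rz)|\le1/2$. Lemma 5 gives $Q(\eta^2/C)+2>k$, and $\eta^2$ is proportional to $1/k$. ∎

For the last regime we need a hard min-max problem at constant Euclidean accuracy, which [14] does not provide. We build one in two steps. The first is a smooth version of the hidden-path method of [10]–[12], in which all but two coordinates of the field form a gradient.

**Lemma 6.** There are absolute constants $c,c_0\in(0,1)$ and $r>1$ such that, for large $d$, there are random smooth maps $F:\mathbb R^2\times\mathbb R^d\to\mathbb R^2$ and $P:\mathbb R^2\times\mathbb R^d\to\mathbb R$ with the following properties. Write $z=(\zeta,y)$ and

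$$G(z)=\big(\zeta-F(z),\ y-\nabla_yP(z)\big).$$

1. $F$ and $P$ vanish for $|z|\ge r$. They and their derivatives up to order three are bounded by $r$ in operator norm.
2. An algorithm making at most $e^{cd}$ queries to $F$, $P$ and their derivatives finds a point with $|G(z)|\le c_0$ with probability at most $1/4$.

*Proof:* The variable $\zeta$ acts as a clock, and $y$ records how often the clock has turned.

*The clock.* Identify $\mathbb R^2$ with $\mathbb C$. On the ribbon $\Sigma=[-1,1]\times[-1,\infty)$ define the immersion

$$\iota(s,t)=2-\big(2-\chi(t)+s/2\big)e^{\mathrm it}.$$

It is periodic for $t\ge1$, and its only zero is $(0,0)$. Distinct points with the same image have $|t-t'|\ge2\pi$.

Outside the square $(-\frac14,\frac14)^2$, set $\nu=\iota$ for $t<\frac14$, and $\nu=\iota\exp(\pm2\pi\mathrm i\chi(2s+\frac12))$ for $t\ge\frac14$. On the boundary of the square, $\iota$ has winding number $\pm1$. Choose the sign so that $\nu$ has winding number zero. Then $\nu$ extends over the square without zeros.

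Smooth the extension inside $(-\frac12,\frac12)^2$. Now $\inf|\nu|>0$, all derivatives of $\nu$ are bounded, and $\nu=\iota$ outside $\Sigma_0=[-\frac12,\frac12]\times[-\frac12,\infty)$.

*The path.* Let $N=\lceil e^{c'd}\rceil$, with $c'>0$ small. Let $u_2,\dots,u_N$ be independent uniform unit vectors, and let $u_k=0$ for $k\le1$. We condition on the event, of probability $1-o(1)$, that $|\langle u_k,u_l\rangle|\le1/100$ for all $k\ne l$. For $t\in[k,k+1]$, put

$$\varpi(t)=(1-\chi(t-k))u_k+\chi(t-k)u_{k+1}.$$

Then $|\varpi(t)|\ge0.7$ for $t\ge2$, and $|\varpi(t)-\varpi(t')|>1/2$ for $|t-t'|\ge2\pi$.

*The maps.* Let $\rho$ be a cutoff on $\Sigma$ with uniformly bounded derivatives. It equals one on $\Sigma_0\cap\{t\le N-1\}$, and vanishes near $\partial\Sigma$ and for $t\ge N-\frac12$. Let $\varphi_1,\varphi_2$ be smooth radial bumps. They equal one on the balls of radii $\frac1{40}$ and $\frac1{10}$, and vanish outside the radii $\frac1{20}$ and $\frac15$, respectively.

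Summing over the preimages $(s,t)$ of $\zeta$ with $t<N$, define

$$F=\sum\rho\,\varphi_1(y-\varpi(t))\,(\iota-\nu),\qquad P=\sum\rho\,\varphi_2(y-\varpi(t))\,\langle\varpi(t),y\rangle.$$

At most one preimage has $|y-\varpi(t)|\le1/5$. The local inverses of $\iota$ have uniformly bounded derivatives. This proves the first property.

*Approximate zeros.* Suppose that $|G(z)|\le c_0$, with $c_0$ small, and that $y$ is farther than $1/5$ from $\varpi([N-1,N])$.

- If $F(z)\ne0$, the contributing preimage lies in $\Sigma_0$, so $\rho=1$ there, and $|y-\varpi(t)|\le1/20$. Hence $\nabla_yP=\varpi(t)$.
- If $F(z)=0$, then $|\zeta|\le c_0$. So $\zeta$ has exactly one preimage, which is close to $(0,0)$. There $\rho=1$ and $\nabla_yP=\varpi(t)=0$.

In both cases $|y-\varpi(t)|\le c_0$. Thus $\varphi_1=1$ and $\zeta-F(z)=\nu(s,t)$. This is impossible for $c_0<\inf|\nu|$. Every approximate zero therefore has $y$ within $1/5$ of $\varpi([N-1,N])$.

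*Queries.* Say that $z$ *sees* $l$ if $|y|\le2$ and $\langle y,u_l\rangle\ge1/4$. If $t\ge2$ and $|y-\varpi(t)|\le1/5$, then $\langle y,\varpi(t)\rangle\ge0.35$, so $z$ sees $\lfloor t\rfloor$ or $\lceil t\rceil$. Consequently, if $z$ sees no index above $k\ge1$, only the terms with $t<k+1$ contribute to the answer at $z$.

Consider a modified run in which query $k$ is answered from those terms alone. Before conditioning, query $k$ is independent of each $u_l$ with $l>k$. By the spherical cap bound, it sees such an $l$ with probability at most $e^{-d/128}$.

A union bound shows that, with probability $1-o(1)$, this never happens in the first $N-2$ queries. The modified run is then the true run, and none of these queries sees $N-1$ or $N$. Counting the output as a query proves the second property. ∎

The second step adapts a device of Bernasconi and Castiglioni [13], also used in [14]. Many copies of a hard problem, with staggered quadratic penalties, act as a switch that is unaffected by the load on its output. Only the two clock coordinates need switches here, so all constants remain independent of $d$.

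**Lemma 7.** There are absolute constants $c,C$ such that the following holds for large $d$. There are compact convex sets $Y_1,Y_2$, inside balls of radius $C$ and dimension at most $Cd$, and a random function $f$ whose gradient is globally bounded by $C$ and $C$-Lipschitz. An algorithm making at most $e^{cd}$ queries to $(f,\nabla f)$ finds a point of $Y_1\times Y_2$ at which $(\nabla_1f,-\nabla_2f)$ has residual at most $c$ with probability at most $1/4$.

*Proof:* Take $F,P,G,c_0,r$ from Lemma 6. Fix $K=\lceil8r/c_0\rceil$ and a small $c_1>0$. Fix an integer $n$ with $nc_1^2\ge2(4r^2+1)$. An integer $M\ge2$ and a weight $W$ are chosen below. Until they are fixed, the constants $C$ do not depend on $n,M,W$.

For each switch $k=(e,h)\in\{1,2\}\times\{1,\dots,K\}$ and each integer $|i|\le nM$, introduce variables $a_{ki},b_{ki}$ in the ball of radius $r$ in $\mathbb R^{2+d}$. The minimizer controls all $a_{ki}$ and a vector $y$ in the ball of radius $r$ in $\mathbb R^d$. The maximizer controls all $b_{ki}$. Define

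$$\delta_{ki}=a_{ki}-b_{ki},\qquad E_k=\sum_i|\delta_{ki}|^2,\qquad H_k=\sum_i\langle G(b_{ki}),\delta_{ki}\rangle,$$

$$o_k=\chi\Big(\frac{2E_k}{nc_1^2}-1\Big),\qquad\zeta_e=-r+\frac{2r}K\sum_ho_{(e,h)},\qquad z=(\zeta,y),$$

$$s_{(e,h)}(z)=\chi\Big(\frac{K(F_e(z)+r)}{2r}-h+1\Big),$$

$$\Lambda=W\Big(\frac{|y|^2}2-P(z)\Big)+\sum_ks_k(z)H_k,\qquad f=\Lambda+\sum_{k,i}\frac i{2n}|\delta_{ki}|^2.$$

Consider a point with residual at most $\eta\le1$. Let $\Delta_k=2\,\partial\Lambda/\partial E_k$, where the derivative is taken through $\zeta$ with all $H_l$ fixed. Put $\mu_{ki}=i/n+\Delta_k$. Dropping the indices $ki$, we have

$$\nabla_af=s_kG(b)+\mu\delta,\qquad-\nabla_bf=s_kG(b)-s_kDG(b)^\top\delta+\mu\delta.\tag{9}$$

Normal vectors at $a$ have nonnegative inner product with $\delta$, and normal vectors at $b$ have nonpositive inner product with $\delta$. Pair the first stationarity condition with $\delta$ if $\mu\ge0$, and the second if $\mu<0$. This gives

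$$|\mu_{ki}|\,|\delta_{ki}|\le Cs_k+\eta.\tag{10}$$

For fixed $k$, the $\mu_{ki}$ are $2nM+1$ points with spacing $1/n$. Hence, whatever $\Delta_k$ is,

$$|H_k|\le C\sum_i\min\{1,|\mu_{ki}|^{-1}\}\le Cn\log M.$$

Set $W=C_1n\log M$, with $C_1$ a large constant. The stationarity condition for $y$ then shows that $y-\nabla_yP(z)$ has residual at most $c_0/2$. On the boundary sphere this field equals $y$, so $y$ is interior and

$$|y-\nabla_yP(z)|\le c_0/2.\tag{11}$$

Since $|\partial\zeta/\partial E_k|\le C/n$, we also have

$$|\Delta_k|\le\frac Cn\big(W+\max_l|H_l|\big)\le C\log M.$$

Fix $M$ so that the right side is at most $M$, and then take $\eta$ small.

If $s_k=0$, at most one $i$ has $|\mu_{ki}|<1/(2n)$. By (10), all other $i$ have $|\delta_{ki}|\le2n\eta$. Thus $E_k\le4r^2+1$, and $o_k=0$.

If $s_k=1$, at least $n$ indices have $|\mu_{ki}|\le1$, because $|\Delta_k|\le M$. Suppose one of them has $|\delta_{ki}|\le c_1$. By (9), $G$ has residual at most $Cc_1+\eta\le c_0$ at $a_{ki}$. Since $G$ is the identity on the boundary sphere, $|G(a_{ki})|\le c_0$. If there is no such index, then $E_k\ge nc_1^2$, and $o_k=1$.

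So either some $a_{ki}$ is an approximate zero of $G$, or $o_k=s_k$ whenever $s_k\in\{0,1\}$. For each $e$, at most one $s_{(e,h)}$ lies strictly between zero and one. In the second case we therefore have $|\zeta_e-F_e(z)|\le2r/K$, and (11) gives $|G(z)|\le c_0$.

There are $O(1)$ candidates to test, and each query to $f$ needs $O(1)$ queries to $F$ and $P$. Lemma 6 gives the lower bound. Finally, $f$ and its first two derivatives are $O(1)$ on balls of constant radius. Multiplying by a cutoff that equals one near $Y_1\times Y_2$ makes these bounds global. ∎

**Proposition 3.** If $\alpha<\alpha_2$ and $L$ is large enough, then $Q(\varepsilon_0,T)\ge2^{cT}$ for some $\varepsilon_0>0$ and all large $T$.

*Proof:* By Lemma 4 and (R3), the matrix

$$S=\begin{pmatrix}0&0&0\\0&1&-1\\0&\vartheta&-\vartheta\end{pmatrix}$$

is realizable with the first two ports owned by the same cluster.

Take $f,Y_1,Y_2,C$ from Lemma 7, padding with zero coordinates to a common dimension. Let $Z_1=Y_1$ and $Z_3=Y_2$, and let $Z_2$ be the ball of radius $C+1$. Apply Lemma 2 with $\psi=tf(z_1,z_2)$, where $0<t\le\delta/C$. We obtain normal vectors $\mathbf n_a$ and errors $|e_a|\le\eta$ with

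$$\begin{aligned}t\nabla_1f(z_1,z_2)+\mathbf n_1&=e_1,\\ t\nabla_2f(z_1,z_2)+z_2-z_3+\mathbf n_2&=e_2,\\ \vartheta(z_2-z_3)+\mathbf n_3&=e_3.\end{aligned}$$

The second equation says that $z_2=\Pi_{Z_2}(z_3-t\nabla_2f+e_2)$. If $tC+\eta<1$, the point being projected is interior. Then $\mathbf n_2=0$ and $|z_2-z_3|\le tC+\eta$. Substituting into the third equation gives

$$-\nabla_2f(z_1,z_2)+\frac{\mathbf n_3}{\vartheta t}=\frac{e_3-\vartheta e_2}{\vartheta t}.$$

Thus $(\nabla_1f,-\nabla_2f)$ has residual $O(t+\eta/t)$ at $(z_1,z_3)$. Choose the constant $t$ small, and then the constant $\eta$ small. The horizon is $O(d)$, and Lemma 7 applies. ∎

**Theorem 1.** Fix a tariff satisfying Assumption 1 and a number $\alpha>0$. Let $\alpha_1,\alpha_2$ be given by (6). There is an $L_0$ such that the following statements hold for every $L\ge L_0$.

1. If $\alpha>\alpha_1$, then $Q(\varepsilon)=O(\log(1/\varepsilon))$.
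2. If $\alpha_2<\alpha<\alpha_1$, then $Q(\varepsilon)=\Theta(1/\varepsilon)$.
3. If $\alpha<\alpha_2$, then $Q(\varepsilon,T)=2^{\Theta(T)}$ for each sufficiently small fixed $\varepsilon>0$.

Algorithm 1 attains the first two bounds. All upper bounds hold for every $L\ge\alpha$.

*Proof:* Propositions 1–3 give everything except the upper bound in the third statement.

The feasible aggregates form a set of diameter at most $\sqrt m$ in $\mathbb R^{mpT}$. It contains a $\delta$-net of size $(C/\delta)^{mpT}$. For each net point $\hat v$, let every agent minimize

$$c_i^j(x)+\sum_t\langle\Phi^j(\hat v_t),x_t\rangle$$

over $X_i^j$, to within distance $\delta$. This takes $O(\log(1/\delta))$ queries.

If $\hat v$ is within $\delta$ of the aggregate of an equilibrium $x^*$, strong convexity puts the resulting profile within $O(\delta)$ of $x^*$. One projected step then has length $O(\delta)$, and so yields residual $O(\delta)$. Return the candidate with the least residual. By Lemma 1, $\delta=c\sqrt\varepsilon$ suffices. ∎

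**Remark 1.** If $A$ is Lipschitz, then $N(\eta)=O(\eta^{-2})$ in Lemma 2. The horizon in Proposition 2 is then polynomial in $1/\varepsilon$. Below $\alpha_1$, this also excludes algorithms whose query count is polynomial in $T$ and $\log(1/\varepsilon)$.

**Remark 2.** The hard games have one agent per cluster. For other populations, replace each agent by identical copies. By convexity, the aggregates of an $\varepsilon$-equilibrium form an $\varepsilon$-equilibrium of the original game. The lower bounds therefore hold for the total number of queries at every population size.

## V. Application to the Energy Internet

For linear prices, $A$ is constant and (4) is a linear matrix inequality in $w$. The thresholds can then be found by bisection in $\xi$.

### A. Case 1: Regions with Different Energy Policies

Consider (3) with $m\ge2$ and $0<a^j\le1$. Then $A_{jj}=2C^j$, and $A_{jl}=a^jC^j$ for $l\ne j$. There is one component, and it is reciprocal exactly when the matrices $C^j$ are proportional.

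In that case, choose positive weights so that $w_ja^jC^j$ is independent of $j$. The weighted Jacobian is positive definite, so $\alpha_1<0$. In every other case $\alpha_2=\alpha_1$. The tariff of [1] thus has no middle regime.

Now take $m=2k$ and $a^j=1$. Give half of the regions $C^j=\operatorname{diag}(1,b,1)$ and the other half $C^j=\operatorname{diag}(b,1,1)$, where $0<b<1$.

The certifying weights form a convex cone. It is invariant under permutations within each half and under exchange of the halves. Equal weights are therefore optimal.

For each of the first two commodities, the symmetric part of $A$ is positive definite on vectors that sum to zero within each half. On vectors that are constant within each half, it is similar to

$$\begin{pmatrix}k+1&k(1+b)/2\\k(1+b)/2&b(k+1)\end{pmatrix}.$$

The third commodity contributes a positive definite block. Hence, whenever the right side is positive,

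$$\alpha_1=\alpha_2=\tfrac12\Big[\sqrt{(k+1)^2(1-b)^2+k^2(1+b)^2}-(k+1)(1+b)\Big].$$

This grows like $\frac k2\big(\sqrt{2+2b^2}-1-b\big)$, and the coefficient is positive for every $b<1$. So an arbitrarily small difference between the two policies causes intractability once enough regions are connected.

For example, take $\alpha=2$ and $b=0.1$, which lie in the parameter ranges of [1]. With 28 regions the threshold is about $1.99$, and Algorithm 1 converges linearly for every admissible population. With 30 regions the threshold is $2.15$, and every algorithm needs exponentially many queries in the worst case. This worst case ranges over multi-period costs with large $L$, so it does not conflict with the single-period simulations of [1].

### B. Case 2: Two Opposed Groups of Regions

Take four regions, one commodity, and $g^j(v)=(v^j)^2+v^j\sum_{l\ne j}A_{jl}v^l$, where

$$A=\begin{pmatrix}2&\rho_+&\kappa&\kappa\\ \rho_+&2&\kappa&\kappa\\-\kappa&-\kappa&2&\rho_-\\-\kappa&-\kappa&\rho_-&2\end{pmatrix},\qquad\rho_+>\rho_->2,\quad\kappa\ne0.$$

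Condition (5) holds with $\sigma=(1,1,-1,-1)$, and $\tau(\mathcal K_\pm)=\rho_\pm-2$. Equal weights cancel the terms between the teams. Therefore

$$\alpha_1=\rho_+-2,\qquad\alpha_2=\rho_--2,$$

and all three regimes occur. The middle regime is tractable although the tariff has neither a weighted potential nor a monotonicity certificate at level $\alpha$.

For $\kappa=0$, the game splits into two potential games and $\alpha_2=-\infty$. An arbitrarily weak opposed coupling can therefore turn two tractable systems into an intractable one.

## VI. Conclusion

We determined, for every smooth tariff, when Nash equilibrium seeking converges linearly, when its optimal complexity is $\Theta(1/\varepsilon)$, and when it needs exponentially many gradient evaluations. After the clusters are reweighted, the strong monotonicity assumed in [1] marks the exact boundary of linear convergence. Below the second threshold, an efficient guarantee requires changing the tariff or restricting the agents.

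The theorem leaves open the exact rates at the two critical values $\alpha=\alpha_1$ and $\alpha=\alpha_2$. It also does not classify narrower families of private costs, such as those that are separable over time or have $L$ close to $\alpha$.
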